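# Sharp verification conditions for the HJBI equation of harvesting with uncertain heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka proposed a harvesting problem in which the body-weight distribution of a population may be misspecified. He formally derived a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation and proved uniqueness for a truncated version with square-root utility, leaving open whether the value function solves it. We prove existence and uniqueness for the untruncated equation, for every utility exponent in (0,1) and without a growth restriction. We then determine when the solution is the value function. Suppose that natural deaths are convex in the population and that the cap on the harvesting rate is large. The value function then solves the equation for all horizons and all concave terminal utilities if and only if the Hamiltonian is convex on nonnegative gradients, in which case the solution is classical. For constant mortality we obtain an exact criterion for each single horizon and concave terminal utility. We also show that the Isaacs condition holds for every level of uncertainty aversion if and only if the weight distribution satisfies a variance-to-mean inequality. We prove this inequality, throughout the harvesting season, for the two uniform models fitted to *Plecoglossus altivelis altivelis*.

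**Keywords**

Robust control; heterogeneity; HJBI equation; verification theorem; Isaacs condition; Hopf formula

# 1. Introduction

## 1.1 Research background

The return from a harvest depends on the weights of the individuals caught, and their distribution is seldom known accurately. Yoshioka [1] modeled this situation as a game in which an adversary distorts the distribution at the price of a Kullback–Leibler divergence. For square-root utility and a large cap on harvesting, he proved that a truncated HJBI equation has at most one viscosity solution of linear growth [1, Proposition 2]. He also outlined an existence argument by finite differences [1, Remark 8].

The equation was derived heuristically. Identifying its solution with the value function, known as *verification*, was left aside because the Isaacs condition was not expected to hold [1, Section 2.4.2 and Remark 4]. Later studies changed the formulation. In [2], an entropic lower bound for the mean weight is placed inside the utility, which gives a Bellman equation. In [3], a verification result is proved for a different, time-inconsistent problem, assuming that a sufficiently regular solution exists.

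There is a second obstacle. HJBI equations normally describe games played with nonanticipating strategies [4], whereas the adversary in [1] fixes the whole distortion path in advance. Hansen et al. [5] related such commitment problems to sequential ones in robust control under a Bellman–Isaacs condition.

For linear dynamics, commitment leads to a Hopf formula. This gives the viscosity solution for autonomous Hamiltonians [6], but it can fail for time-dependent ones [7,8]. The closest work in this direction is by Hoang and Nam [8], who discuss sufficient conditions, a conjugate form of dynamic programming, and a counterexample. Roos [9] proved a related separation of variational and viscosity solutions for integrable Hamiltonians that are neither convex nor concave. These results do not decide verification for the model of [1].

## 1.2 Research objective and contribution

Our objective is to strengthen the uniqueness theorem of [1] to a well-posedness and verification theory with necessary and sufficient conditions.

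**Theorem 1** gives existence, uniqueness, and convergence of the finite difference method for the original equation. It removes the restrictions on the utility exponent in (0,1), the harvesting cap, and the growth of solutions. Its proof uses standard viscosity methods.

**Theorem 2** is the main result. For convex natural deaths and a large cap, it shows that convexity of the Hamiltonian is necessary and sufficient for verification over all horizons and concave terminal utilities. **Theorem 3** settles each individual problem of this class when mortality is constant. **Theorem 4** characterizes the populations for which verification holds for all parameter values and concave terminal utilities. It also shows that the Isaacs condition alone is insufficient.

**Section 2** presents the model and characterizes the Isaacs condition. **Section 3** states the theorems, **Section 4** applies them to the fitted models of [1], and **Section 5** concludes. All proofs are in **Appendix A**.

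# 2. Mathematical model

## 2.1 Resource dynamics

The mortality rate $R:[0,\infty)\to(0,\infty)$ is bounded, nondecreasing, and Lipschitz continuous. Natural deaths occur at the rate $f(n)=nR(n)$, which we extend by $f(n)=R(0)n$ for $n<0$. The population obeys

$$\dot N_s=-f(N_s)-c_s,\qquad N_t=n\ge0. \tag{1}$$

The admissible set $\mathbb A(t,n)$ consists of the measurable $c:[t,T]\to[0,\bar c]$ with $N_T\ge0$. A negative solution of (1) stays negative, so this says that harvesting stops at extinction.

Individuals are indexed by $u\in[0,1]$, with probability density $p$, and have weights

$$X_t(u)=K(u)\left[1+\left(K(u)/x-1\right)e^{-r(u)t}\right]^{-1}. \tag{2}$$

Here $r>0$ is nondecreasing, $K$ is strictly increasing, and $0<x\le K(0)$. Thus $X_0\equiv x$, $x\le X_t\le K(1)$, and $X_t$ is strictly increasing in $u$ for $t>0$.

## 2.2 Model uncertainty

A distortion is a function $\phi\ge0$ with $\int\phi p\,du=1$ and finite divergence $\mathbb D(\phi)=\int\phi\ln\phi\;p\,du$. The distorted mean weight is $\bar X_t^\phi=\int X_t\phi p\,du$.

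For the exponential tilt $\phi\propto e^{-\theta X_t}$, $\theta\ge0$, let $m(t,\theta)$ and $v(t,\theta)$ be the mean and variance of $X_t$, and let $D(t,\theta)$ be the divergence. Then

$$\partial_\theta m=-v,\qquad \partial_\theta D=\theta v. \tag{3}$$

## 2.3 Control objective

Let $\alpha,\gamma,\mu,\bar c,T>0$ and $\beta\in(0,1)$. The terminal utility $h$ is continuous and nondecreasing, with $h(0)=0$. Set

$$J(t,n,c,\phi)=\int_t^T\left[\alpha(c_s\bar X_s^{\phi_s})^\beta-\gamma c_s+\mu\mathbb D(\phi_s)\right]ds+h(N_T). \tag{4}$$

The value function $\Phi$ of [1] and the lower value $V$ are

$$\Phi=\inf_\phi\sup_c J,\qquad V=\sup_c\inf_\phi J, \tag{5}$$

where $c\in\mathbb A(t,n)$ and $\phi$ ranges over measurable paths of distortions.

## 2.4 HJBI equation

### 2.4.1 Formulation

The HJBI equation on $\Omega=(0,T)\times(0,\infty)$ is

$$\partial_tW-f(n)\partial_nW+H(t,\partial_nW)=0,\qquad W(t,0)=0,\quad W(T,n)=h(n), \tag{6}$$

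$$H(t,z)=\inf_\phi\max_{0\le c\le\bar c}\left[\alpha(c\bar X_t^\phi)^\beta-(\gamma+z)c+\mu\mathbb D(\phi)\right]. \tag{7}$$

Let $H^-\le H$ be obtained by exchanging the two optimizations. The *Isaacs condition* holds at time $t$ if $H^-(t,\cdot)=H(t,\cdot)$ on $\mathbb R$. Put

$$L(t,c,\theta)=\alpha(cm)^\beta-\gamma c+\mu D,\qquad \Theta=\alpha\beta\bar c^{\,\beta}x^{\beta-1}/\mu .$$

By (3),

$$\partial_\theta L=v\,m^{\beta-1}\left(\mu\theta m^{1-\beta}-\alpha\beta c^\beta\right). \tag{8}$$

**Lemma 1.** *The functions $\Phi,V,H,H^-$ are unchanged if the distortions are restricted to tilts with $\theta\in[0,\Theta]$.*

We make this restriction from now on and write $J(t,n,c,\theta)$. The next assumption is imposed only where it is mentioned. For $\beta=1/2$ it is Assumption 1 of [1].

**Assumption 1.** $\bar c\ge(\alpha\beta K(1)^\beta/\gamma)^{1/(1-\beta)}$.

Under Assumption 1 and for $z\ge0$, the maximizer of $L-cz$ is

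$$\hat c(t,z,\theta)=\left(\alpha\beta\,m(t,\theta)^\beta/(\gamma+z)\right)^{1/(1-\beta)}. \tag{9}$$

### 2.4.2 Isaacs condition

The relevant property of the weight distribution is

$$(1-\beta)\,\theta\,v(t,\theta)\le m(t,\theta). \tag{10}$$

**Proposition 1.** *Fix $t$ and all parameters except $\mu$. The following are equivalent:*

1. *(10) holds for every $\theta\ge0$.*
2. *The Isaacs condition holds at time $t$ for every $\mu>0$.*
3. *$H(t,\cdot)$ is convex on $[0,\infty)$ for every $\mu>0$.*

*For a given $\mu$, (10) on $[0,\Theta]$ implies the Isaacs condition. If $\beta=1/2$ and Assumption 1 holds, then $H(t,\cdot)$ is convex on $[0,\infty)$ if and only if (10) holds for $0\le\theta\le\alpha^2/(4\mu\gamma)$.*

In particular, the Isaacs condition holds at all times when $\mu$ is large. The next result shows that both convex and nonconvex Hamiltonians occur.

**Proposition 2.**

*(a) If the distribution function of $X_t^\beta$ is log-concave, then (10) holds for all $\theta$. If $r$ is constant and $1/K$ has a log-concave density, then $\theta v\le m$ for all $t$ and $\theta$.*

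*(b) Let $\beta=1/2$, let Assumption 1 hold, and let $r,K$ be continuous. Then $H(t,\cdot)$ is convex on $[0,\infty)$ for every density $p$ if and only if*

$$\mu\ge\frac{\alpha^2}{8\gamma}\left(\sqrt{X_t(1)}-\sqrt{X_t(0)}\right)^2 .$$

**Lemma 2.** *Under Assumption 1, $H(t,\cdot)$ is not affine on any subinterval of $[0,\infty)$. It is strictly convex on $[0,\infty)$ for all small $t$.*

# 3. Mathematical analysis

## 3.1 HJBI equation and finite difference method

**Definition 1.** An upper semicontinuous function $W$ is a *subsolution* of (6) if it is at most the data on $\{n=0\}\cup\{t=T\}$ and

$$\partial_t\varphi-f\partial_n\varphi+H(t,\partial_n\varphi)\ge0$$

at every interior local maximum of $W-\varphi$, $\varphi\in C^1$. *Supersolutions* are defined symmetrically. A *viscosity solution* is a continuous function on $\bar\Omega$ that is both. No growth condition is imposed.

On a grid $t_i=i\Delta t$, $n_j=j\Delta n$ of $[0,T]\times[0,M]$, impose the data in (6) and use the upwind scheme of [1] with the Hamiltonian (7):

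$$W_{i,j}=W_{i+1,j}+\Delta t\left[-f(n_j)\delta_{i+1,j}+H(t_i,\delta_{i+1,j})\right],\qquad \delta_{i,j}=\frac{W_{i,j}-W_{i,j-1}}{\Delta n}. \tag{11}$$

**Theorem 1.**

*(a) Equation (6) has exactly one viscosity solution $W$, and $W$ is nondecreasing in $n$.*

*(b) If $\Delta t\,(f(M)+\bar c)\le\Delta n\to0$, the scheme (11) converges to $W$ locally uniformly on $[0,T]\times[0,M)$.*

*(c) With $C=(\alpha\beta\bar c^{\,\beta}x^{\beta-1}K(1))^2/4$,*

$$V\le W\le\Phi\le V+C(T-t)/\mu. \tag{12}$$

*If the Isaacs condition holds on $[t_0,T]$, then $V=W$ for $t\ge t_0$.*

***Remark 1.*** In the setting of [1], $W$ is bounded and nondecreasing in $n$, so it is also the solution of the truncated equation studied there. By (a), $\Phi$ is a viscosity solution exactly when $\Phi=W$.

## 3.2 Value function

**Theorem 2.**

*(a) Let $f$ be convex and $h$ concave, and let $H(t,\cdot)$ be convex on $[0,\infty)$ for $t\in[t_0,T]$. Then $\Phi=W$ for $t\ge t_0$.*

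*If Assumption 1 also holds, then $\Phi$ is $C^1$ on $(t_0,T)\times(0,\infty)$. For $t_0\le t<T$ and $n>0$, the inf-sup in (5) is attained by a pair $(c^*,\theta^*)$ such that, for almost every $s$,*

$$\theta^*_s\text{ attains }H(s,z_s),\qquad c_s^*=\hat c(s,z_s,\theta_s^*),\qquad z_s=\partial_n\Phi(s,N^*_s). \tag{13}$$

*If the Isaacs condition holds on $[t,T]$, this pair is a saddle point of $J$.*

*(b) Let Assumption 1 hold, and let $H(T,\cdot)$ be nonconvex on $[0,\Lambda]$. Then, whether or not $f$ is convex, $\Phi\ne W$ for $h(n)=\Lambda\min\{n,M\}$ and all sufficiently large $M$.*

*Consequently, if $f$ is convex and Assumption 1 holds, then $\Phi=W$ for all $T\le T_0$ and all concave $h$ if and only if $H(t,\cdot)$ is convex on $[0,\infty)$ for all $t\le T_0$.*

For $\beta=1/2$, (13) is the candidate policy (28)–(29) of [1]. The terminal utility in (b) has the form used in the computations of [1].

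For constant mortality $R\equiv\rho$, define $E_t=e^{-\rho(T-t)}$ and

$$h^*(\lambda)=\sup_{n\ge0}[h(n)-\lambda n],\qquad F_t(\lambda)=h^*(\lambda)+\int_t^TH(s,\lambda E_s)\,ds. \tag{14}$$

**Theorem 3.** *Let $R\equiv\rho$, let $h$ be concave, and let Assumption 1 hold. Then*

$$\Phi(t,n)=\inf_{\lambda\ge0}\left[\lambda E_tn+F_t(\lambda)\right], \tag{15}$$

*and the following are equivalent:*

1. *$\Phi=W$ on $\bar\Omega$.*
2. *$F_t$ is convex for every $t\in[0,T]$.*
3. *$\Phi\in C^1(\Omega)$.*

In this setting the value function is therefore either a classical solution or not a viscosity solution at all. The last theorem shows that the hypotheses on $f$ and $h$ in Theorem 2(a) cannot be dropped.

**Theorem 4.** *Fix $R$, the growth curves (2), and $p$.*

*(a) One has $\Phi=W$ for all $\alpha,\beta,\gamma,\mu,\bar c,T$ and all concave $h$ if and only if $f$ is convex and $\theta v(t,\theta)\le m(t,\theta)$ for all $t,\theta\ge0$.*

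*(b) For every nonconcave $h$ and all $\beta,\gamma,T$, there are $\alpha,\mu,\bar c$ such that Assumption 1 holds, the Isaacs condition holds on $[0,T]$, and $\Phi\ne W$.*

# 4. Application

The models fitted to the Hii River data in [1] have constant $r$ and uniformly distributed $K$.

**Proposition 3.** *Let $r$ be constant and $K$ uniform on $[\underline K,\overline K]$. If $\overline K\le30\underline K$ and $\overline K\le3x(e^{rt}-1)$, then $\theta v(t,\theta)\le2m(t,\theta)$ for all $\theta\ge0$.*

The harvesting season is $61\le t\le181$ (days). Table 1 shows that both hypotheses hold throughout it.

**Table 1.** Parameter values from [1, Table 1] and the bound in Proposition 3.

| Year | $x$ | $r$ | $\underline K$ | $\overline K$ | $3x(e^{61r}-1)$ |
|---|---|---|---|---|---|
| 2021 | 6.8 | 0.040 | 8 | 205 | $>213$ |
| 2022 | 12.8 | 0.027 | 53 | 149 | $>160$ |

For $\beta=1/2$, the Isaacs condition therefore holds during the season in both years, for every $\mu>0$. In [1] the mortality rate is constant and both terminal utilities are concave. Theorems 1 and 2 give $V=W=\Phi$ during the season. Hence the scheme of [1] converges to the value function, and the policy proposed there gives a saddle point.

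This conclusion depends on the density. For the 2021 growth curves with $\alpha=0.05$, $\gamma=0.1$, and $T=181$, the threshold in Proposition 2(b) exceeds $0.4$. For each $\mu\le0.4$, Theorem 2(b) gives a density and a concave terminal utility for which verification on $[0,181]$ fails.

# 5. Conclusions

The HJBI equation of [1] is well posed for all parameter values, and its solution lies between the two open-loop values. For convex natural deaths and a large cap, convexity of the Hamiltonian is the exact condition for verification over all horizons and concave terminal utilities.

Some questions remain. Our proof that $f$ must be convex takes $\beta$ near 1 and does not impose Assumption 1, so a weaker condition on $f$ may suffice for a fixed exponent. The necessity arguments in Theorems 2 and 3 use the common initial weight $X_0\equiv x$ in (2). Proposition 3 does not cover the beta densities in the sensitivity study of [1], for which (10) remains to be checked.

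# Appendix A: Proofs of theorems, propositions and lemmas

We use the following published results.

- Maximum and minimum commute for a continuous function on a product of compact intervals that is quasi-concave in the maximizing variable and quasi-convex in the minimizing one (Sion [10]).
- Supremum and infimum commute for a real function that is concave and upper semicontinuous on a compact convex set in the maximizing variable, and convex on a convex set in the minimizing one (Fan [11]).
- Marginals of log-concave functions are log-concave (Prékopa [12]).
- The upper and lower half-relaxed limits of a bounded, monotone, consistent scheme satisfy the interior subsolution and supersolution inequalities, respectively (Barles and Souganidis [13]).

## A.1 The Hamiltonian

***Proof of Lemma 1.*** Let $t>0$. The divergence of $\phi$ from a tilt is nonnegative, which gives

$$\mathbb D(\phi)\ge D(t,\theta)+\theta\,(m(t,\theta)-\bar X_t^\phi).$$

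Choose $\theta\in[0,\Theta]$ with $m(t,\theta)$ nearest to $\bar X_t^\phi$. We claim that, for every $c\in[0,\bar c]$,

$$L(t,c,\theta)\le\alpha(c\bar X_t^\phi)^\beta-\gamma c+\mu\mathbb D(\phi).$$

This is clear if $\bar X_t^\phi\ge m(t,\Theta)$. Otherwise $\theta=\Theta$, and the claim follows from $\alpha c^\beta(m^\beta-(\bar X_t^\phi)^\beta)\le\mu\Theta(m-\bar X_t^\phi)$. The choice of $\theta$ is measurable in time and independent of $c$. □

***Proof of Proposition 1.*** The case $t=0$ is trivial, so let $t>0$. Inequality (10) says that $\theta m^{1-\beta}$ is nondecreasing. If it holds on $[0,\Theta]$, then $L$ is quasi-convex in $\theta$ by (8). Since $L$ is concave in $c$, Sion's theorem gives the Isaacs condition. Thus 1 implies 2. Since $H^-$ is convex in $z$, 2 implies 3.

Assume 3 and put $q=\beta/(1-\beta)$. For $z$ above a threshold independent of $\mu$, the cap is inactive and

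$$H(t,z)=\mu G\left(\mu^{1/q}(\gamma+z)\right),\qquad G(w)=\min_{\theta\ge0}\left[\kappa(m/w)^q+D\right],$$

where $\kappa=\kappa(\alpha,\beta)>0$. Letting $\mu\to0$ shows that $G$ is convex on $(0,\infty)$. At each point a smooth function touches $G$ from above, so $G$ is differentiable. Every minimizer satisfies

$$-G'(w)=\kappa q\,m^qw^{-q-1},\qquad \theta=\kappa q\,m^{q-1}w^{-q}.$$

The first identity shows that the minimizer $\theta(w)$ is unique, hence continuous. The second shows that it is injective and comparable to $w^{-q}$. It is therefore a decreasing bijection of $(0,\infty)$. Eliminating $w$ shows that $-G'(w)$ is a positive constant times $(\theta m^{1-\beta})^{1/\beta}$. Convexity of $G$ now gives 1.

For $\beta=1/2$ under Assumption 1, the minimizer is $\theta=\alpha^2/(4\mu(\gamma+z))$ and $\partial_zH=-(4\mu^2/\alpha^2)\theta^2m$. This proves the last statement. □

***Proof of Proposition 2.*** (a) Put $\theta=w^{-1/q}$, with $q$ as above. Then

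$$\int e^{-\theta X_t}p\,du=\int_0^\infty\mathbb P\left(X_t^\beta\le a^\beta w^{1-\beta}\right)e^{-a}\,da.$$

The function $a^\beta w^{1-\beta}$ is concave, so the integrand is log-concave in $(a,w)$. The integral is thus log-concave in $w$. Its logarithmic derivative is $m\theta^{1/(1-\beta)}/q$, which must be nondecreasing in $\theta$. This is (10).

For constant $r$, the event $X_t^\beta\le\xi$ reads $1/K\ge(\xi^{-1/\beta}-e^{-rt}/x)/(1-e^{-rt})$. The right side is convex in $\xi$, and the survival function of $1/K$ is log-concave and nonincreasing. Hence (10) holds for every $\beta$, and we let $\beta\to0$.

(b) Let $t>0$, $y_0=X_t(0)$, and $y_1=X_t(1)$. The Bhatia–Davis bound gives

$$v\le(y_1-m)(m-y_0)\le m(\sqrt{y_1}-\sqrt{y_0})^2.$$

Equality holds for the law on $\{y_0,y_1\}$ with mean $\sqrt{y_0y_1}$. This law is approximated by densities $\tilde p$ concentrated near $u=0$ and $u=1$, and $\tilde p$ is the tilt of $p\propto e^{\theta X_t}\tilde p$. Take $\theta=\alpha^2/(4\mu\gamma)$ and apply the last statement of Proposition 1. □

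***Proof of Lemma 2.*** For $t=0$, $H$ is a positive multiple of $(\gamma+z)^{-q}$. Let $t>0$, and suppose that $H(t,\cdot)$ has constant slope $-c$ on an open interval. Every minimizer $\theta$ there satisfies $\hat c(t,z,\theta)=c$ and, by (8), $\mu\theta m^{1-\beta}=\alpha\beta c^\beta$. By analyticity, the latter equation has finitely many roots in $[0,\Theta]$. Each root determines $z$ through (9), a contradiction.

Finally, $v\to0$ uniformly in $\theta$ as $t\to0$. Proposition 1 gives convexity for small $t$, and the first part makes it strict. □

## A.2 Well-posedness

Continuous functions of time are extended as constants to the left of their initial time.

**Lemma A1.** *Let $G(t,z)$ be continuous, nonincreasing in $z$, and satisfy $|G(t,z)-G(s,z)|\le\omega(|t-s|)$ for a modulus $\omega$. For (6) with Hamiltonian $G$ on $(t_0,T]\times[0,M)$, $M\le\infty$, every subsolution $\underline W$ lies below every supersolution $\overline W$.*

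***Proof.*** Otherwise, there are $t'>t_0$, $M'<M$, and $\eta>0$ such that

$$\underline W(t,n)-\overline W(s,y)-\frac{(n-y)^2+(t-s)^2}{2\varepsilon}-\frac\eta{t-t'}-\frac\eta{M'-n}$$

is positive somewhere on the diagonal. Maximize it over $([t',T]\times[0,M'])^2$. For small $\varepsilon$ the maximum points are interior, and $|t-s|\to0$ as $\varepsilon\to0$. Put $z=(n-y)/\varepsilon$.

Since $G-fz$ is nonincreasing in $z$, we may drop the gradient of the last penalty from the subsolution inequality. Subtracting the supersolution inequality gives

$$\frac\eta{(T-t')^2}\le-(f(n)-f(y))z+G(t,z)-G(s,z)\le\omega(|t-s|),$$

because $f$ is increasing. This is impossible for small $\varepsilon$. □

**Lemma A2.** *Let $P(s,c)$ be continuous with $P(s,0)=0$. Then*

$$V_P(t,n)=\sup_{c\in\mathbb A(t,n)}\left[\int_t^TP(s,c_s)\,ds+h(N_T)\right]$$

*is the viscosity solution of (6) with Hamiltonian $\max_c[P(t,c)-cz]$.*

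***Proof.*** From an interior point, every control is admissible for a short time. The usual dynamic programming argument [14] therefore gives the interior inequalities for the semicontinuous envelopes of $V_P$. Both envelopes attain the data, because $|P|\le\eta+C_\eta c$ for each $\eta>0$, $\int c\,ds\le n$, and $|N_T-n|=O(T-t)$ locally. By Lemma A1 on $(-1,T]$, the envelopes coincide. □

***Proof of Theorem 1.*** Uniqueness follows from Lemmas 1 and A1. For existence, run (11) back to time $-1$. The scheme is consistent. It is monotone because the slopes of $H$ lie in $[-\bar c,0]$.

We have

$$0\le H(t,z)\le B(z):=\sup_{c\ge0}[\alpha(cK(1))^\beta-cz],$$

and $B(z)\to0$ as $z\to\infty$. Given $\eta>0$, choose $z$ with $B(z)\le\eta$ and $h(n)\le\eta+zn$ on $[0,M]$. Monotonicity gives

$$0\le W_{i,j}\le\eta+zn_j+\eta(T-t_i).$$

If $h_\eta$ is Lipschitz and $|h-h_\eta|\le\eta$ on $[0,M]$, monotonicity also gives $|W_{i,j}-h_\eta(n_j)|\le\eta+C_\eta(T-t_i)$. Hence both half-relaxed limits attain the data. By [13] and Lemma A1 they coincide, and the limits for different $M$ agree. This proves existence and (b).

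By (11), $\delta_{i,j}$ is a nondecreasing function of $\delta_{i+1,j}$ and, for $j\ge2$, of $\delta_{i+1,j-1}$. It is nonnegative when these vanish. Induction gives $\delta_{i,j}\ge0$, which completes (a).

For (c), put $U(t,c)=\min_\theta L(t,c,\theta)$. Then $V=V_U$, which solves the equation with Hamiltonian $H^-\le H$. So $V\le W$, with equality under the Isaacs condition.

For a continuous path $\theta$, apply Lemma A2 to $P=L(s,c,\theta_s)-\mu D(s,\theta_s)$. It shows that $\sup_cJ(\cdot,\cdot,c,\theta)$ is a supersolution of (6), and hence at least $W$. Since $L$ is uniformly continuous, $L^1$ approximation extends this inequality to measurable $\theta$. Thus $W\le\Phi$.

Finally, $\Phi\le V_{L(\cdot,\cdot,0)}$. By (8) and $v\le K(1)^2/4$,

$$0\le L(t,c,0)-U(t,c)\le\mu\Theta^2K(1)^2/4=C/\mu. \tag{16}$$

This proves (12). □

## A.3 Sufficiency of convexity

***Proof of Theorem 2(a).*** We represent $W$ by a concave control problem and build the distortion from its costate, in the spirit of the Arrow–Mangasarian sufficiency argument.

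*Step 1: a concave problem.* For $s\ge t_0$, put

$$\hat U(s,c)=\inf_{z\ge0}[H(s,z)+cz].$$

This function is continuous and concave in $c\in[0,\bar c]$, with $\hat U(s,0)=0$. Since $H$ is convex with slopes in $[-\bar c,0]$, we have $H(s,z)=\max_c[\hat U(s,c)-cz]$ for $z\ge0$. Test functions for $W$ have nonnegative $n$-derivative. Lemmas A1 and A2 therefore give $W=V_{\hat U}$ for $t\ge t_0$.

Convexity of $f$ and comparison for (1) show that $N_T(n,c)$ is concave in $(n,c)$. Hence $W(t,\cdot)$ is concave. Fix $t<T$ and $n>0$. By weak compactness, $V_{\hat U}(t,n)$ has an optimal control $c^*$. Let $N^*$ be its trajectory, and let $\zeta$ be any supergradient of $W(t,\cdot)$ at $n$.

*Step 2: the costate.* The triple $(n,c^*,N_T^*)$ maximizes

$$\int_t^T\hat U(s,c_s)\,ds+h(y)-\zeta n'$$

over $n'\ge0$, $0\le c\le\bar c$, and $y\ge0$, subject to $y\le N_T(n',c)$. The constraint is strict at $(n,0,0)$, so there is a Lagrange multiplier $\lambda\ge0$. Thus $N_T^*$ maximizes $h(y)-\lambda y$, and $(n,c^*)$ maximizes $\int\hat U\,ds+\lambda N_T(n',c)-\zeta n'$.

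The path $N^*$ is strictly decreasing while positive, and $f$ is differentiable at 0 and outside a countable set. So $f'(N_s^*)$ exists for almost every $s$. Set

$$z_s=\lambda\exp\left(-\int_s^Tf'(N^*_\tau)\,d\tau\right).$$

By dominated convergence, the derivative of $\lambda N_T$ at $(n,c^*)$ in the direction $(\delta n,\delta c)$ is $z_t\,\delta n-\int z_s\,\delta c_s\,ds$. It follows that $z_t=\zeta$. By concavity of $\hat U$, it also follows that $c_s^*$ maximizes $\hat U(s,c)-z_sc$ for almost every $s$. That is,

$$\hat U(s,c_s^*)=H(s,z_s)+z_sc_s^*. \tag{17}$$

*Step 3: verification.* Let $\theta_s^*$ be the smallest minimizer in $H(s,z_s)$. For $n'\ge0$ and $c\in\mathbb A(t,n')$, (17) and the concavity of $N_T$ give

$$L(s,c_s,\theta_s^*)\le\hat U(s,c_s^*)+z_s(c_s-c_s^*),$$

$$h(N_T)\le h(N_T^*)+z_t(n'-n)-\int_t^Tz_s(c_s-c_s^*)\,ds.$$

Integrating the first inequality and adding the second yields

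$$J(t,n',c,\theta^*)\le W(t,n)+z_t(n'-n). \tag{18}$$

With $n'=n$ this gives $\Phi\le W$, so $\Phi=W$ by (12).

*Step 4: regularity.* Under Assumption 1, $H(s,\cdot)$ is strictly convex by Lemma 2. By (17), $z_s$ is then determined by $c_s^*$ almost everywhere. Since $z$ is continuous, $\zeta=z_t$ is unique. So the concave function $W(t,\cdot)$ is differentiable, and continuity of $W$ makes $\partial_nW$ jointly continuous.

Now $W$ solves $\partial_tW=f\partial_nW-H(t,\partial_nW)$ in the viscosity sense, with a known continuous right side. It therefore solves this equation classically.

*Step 5: the policy.* By Danskin's formula, the right derivative of $H(s,\cdot)$ at $z_s$ is $-\hat c_s$, where $\hat c_s=\hat c(s,z_s,\theta_s^*)$. For $z>0$, $H$ is differentiable, being convex and touched from above by smooth functions.

If $\lambda>0$, (17) gives $c^*=\hat c$. If $\lambda=0$, it gives $c^*\ge\hat c$. In that case, replacing $c^*$ by $\hat c$ preserves $\hat U$, admissibility, and the maximality of $h(N_T^*)$, so we make this replacement.

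Then $J(t,n,c^*,\theta^*)=W(t,n)$, and $N_s^*>0$ for $s<T$. Inequality (18), started at time $s$, identifies $z_s$ with $\partial_nW(s,N_s^*)$. Under the Isaacs condition, $\theta_s^*$ belongs to a saddle point of $L-cz_s$. Its other component must be the unique best response $\hat c_s$, which proves the last claim. □

## A.4 Necessity of convexity

If $\Phi=W$, then for $0<s<T$,

$$\Phi(0,n)=\inf_\theta\sup_c\left[\int_0^sL\,d\tau+\Phi(s,N_s)\right]. \tag{19}$$

Indeed, the right side never exceeds $\Phi(0,n)$. It is at least $W(0,n)$ by (12), applied with horizon $s$ and terminal utility $W(s,\cdot)$.

**Lemma A3.** *Let Assumption 1 hold. Let $k\ge0$ be a closed convex function whose domain $I\subset[0,\infty)$ has nonempty interior. Let $\Psi(t,y)$ be the inf-sup value for $\dot Y=-\rho Y-c$ on $\mathbb R$, with running reward $L$ and terminal utility $\inf_\lambda[\lambda y+k(\lambda)]$, possibly $-\infty$. Define $F_t$ by (14) with $k$ in place of $h^*$. Then*

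$$\Psi(t,y)=\inf_\lambda[\lambda E_ty+F_t(\lambda)].$$

*If $\Psi$ satisfies (19) for all $s\in(0,T)$ and all initial states, then every $F_t$ is convex.*

***Proof.*** We have $E_sY_s=E_ty-\int_t^sE_\tau c_\tau\,d\tau$. For fixed $\theta$, Fan's theorem exchanges $\sup_c$ with $\inf_{\lambda\in I}$, using the weak topology on controls. Pointwise optimization over $c$ and $\theta$ gives the formula.

Write $\operatorname{co}$ for the closed convex envelope and put $Q_s(\lambda)=\int_0^sH(\tau,\lambda E_\tau)\,d\tau$. Since $k\le\operatorname{co}F_s\le F_s$, the domain of $\operatorname{co}F_s$ is $I$. Apply the same calculation on $[0,s]$, with $\operatorname{co}F_s$ in place of $k$. It turns (19) into

$$\operatorname{co}F_0=\operatorname{co}\left(\operatorname{co}F_s+Q_s\right), \tag{20}$$

which is the consecutiveness property discussed in [8].

For small $s$, $Q_s$ is strictly convex by Lemma 2. By (20), $\operatorname{co}F_0$ is then strictly convex. In one dimension, the convex envelope of a continuous function is affine near every interior point where it lies strictly below the function. Hence $F_0=\operatorname{co}F_0$ in the interior of $I$. For every $s$, (20) now gives there

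$$F_s+Q_s=F_0\le\operatorname{co}F_s+Q_s .$$

So $F_s$ is convex in the interior of $I$, and on $I$ by continuity. □

***Proof of Theorem 3.*** Take $k=h^*$. The terminal utility in Lemma A3 is then $h$ on $[0,\infty)$ and $-\infty$ elsewhere, which encodes admissibility. This gives (15) and shows that 1 implies 2.

Assume 2, and suppose that $F_t$ is affine on an interval for some $t\in(0,T)$. Every second difference of $F_\tau$ on this interval is a nonnegative $C^1$ function of $\tau$ that vanishes at $\tau=t$. Its derivative vanishes there, so $H(t,\cdot)$ is affine on an interval. This contradicts Lemma 2.

Thus $F_t$ is strictly convex. On $\Omega$ the minimizer in (15) is unique and locally bounded, hence continuous. The envelope theorem gives 3.

Assume 3. Each function $\lambda E_tn+F_t(\lambda)$ solves the differential equation in (6) classically. At every point of $\Omega$, one of them touches $\Phi$ from above, so $\Phi$ solves the equation there. It is continuous for $n>0$ by (15), and at $n=0$ because $V\le\Phi\le V_{L(\cdot,\cdot,0)}$. Uniqueness gives 1. □

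***Proof of Theorem 2(b).*** We show that large populations behave as if mortality were constant. Put $\rho=\sup R$, and let $\bar N$ be the unharvested path with $\bar N_T=M$. Start (1) at $(t,\bar N_t+y)$ and put $Y=N-\bar N$.

Since $f$ is increasing, $|Y_s|\le b:=|y|+\bar cT$. All controls are admissible when $M>b$, and

$$\dot Y=-\rho Y-c+e,\qquad e=(\rho-R(N))Y-\bar N\,(R(N)-R(\bar N)).$$

Let $\eta=\rho-R(M-b)$. Using $\bar N\,ds=-d\bar N/R(\bar N)$, we obtain

$$\int_t^T|e|\,ds\le Tb\eta+\frac1{R(0)}\int_M^\infty[R(n+b)-R(n-b)]\,dn\le\left(T+\frac2{R(0)}\right)b\eta .$$

This tends to 0 as $M\to\infty$, uniformly in the control. Hence $\Phi(t,\bar N_t+y)-\Lambda M\to\Psi(t,y)$ locally uniformly in $y$. Here $\Psi$ is the function in Lemma A3 with terminal utility $\Lambda\min\{y,0\}$, which corresponds to $k=0$ on $I=[0,\Lambda]$. It is Lipschitz in $y$.

If $\Phi=W$ along a sequence $M\to\infty$, then (19) passes to $\Psi$. Lemma A3 makes $\int_t^TH(s,\lambda E_s)\,ds$ convex on $[0,\Lambda]$. Dividing by $T-t$ and letting $t\to T$ contradicts the nonconvexity of $H(T,\cdot)$. □

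## A.5 Mortality and terminal utility

The obstruction here is the coexistence of optimal paths, familiar from Skiba's work [15].

**Lemma A4.** *If $t<T$ and $\Phi(t,\cdot)=V(t,\cdot)$, then every $y\ge0$ is the terminal population of an optimal control for $V(t,n)$, for some $n$.*

***Proof.*** Since $U$ is concave in $c$, optimal controls exist. Let $c^1,c^2$ be optimal from the same point. Averaging their payoffs gives

$$0=\Phi-V\ge\frac12\int_t^T\min_\theta\sum_{i=1}^2\left[L(s,c_s^i,\theta)-U(s,c_s^i)\right]ds.$$

So $L(s,c_s^1,\cdot)$ and $L(s,c_s^2,\cdot)$ have a common minimizer for almost every $s$. By (8), a minimizer satisfies $\mu\theta m^{1-\beta}=\alpha\beta c^\beta$. Hence $c^1=c^2$.

Uniqueness, weak compactness, and continuity of $V$ show that the optimal terminal population is continuous in $n$. It vanishes at $n=0$ and tends to infinity with $n$. □

***Proof of Theorem 4.*** Sufficiency in (a) follows from Proposition 1 and Theorem 2(a). Suppose that $\theta v(T,\theta)>m(T,\theta)$ for some $T$ and $\theta$. Choose $\beta$ so small that (10) fails, and impose Assumption 1. Proposition 1 and Theorem 2(b) give a problem with $\Phi\ne W$. It remains to treat nonconcave $h$ and nonconvex $f$.

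*Rescaling.* In both cases we fix $S,y>0$ and set

$$t=T-\varepsilon,\qquad\bar c=S/\varepsilon,\qquad c_{t+\varepsilon\sigma}=\xi_\sigma/\varepsilon,\qquad Z_\sigma=n-\int_0^\sigma\xi .$$

Here $0\le\xi\le S$, and $N_{t+\varepsilon\sigma}=Z_\sigma+O(\varepsilon)$ uniformly for bounded $n$. We choose $\mu$ last, so large that the Isaacs condition holds and the bound in (16) is at most $\varepsilon$.

Suppose that $\Phi=W$, and hence $\Phi=V$, for all small $\varepsilon$. Lemma A4 gives initial states $n_\varepsilon\le e^{\varepsilon\sup R}(y+S)$ with optimal controls $\xi^\varepsilon$ ending at $y$. Along a subsequence, $n_\varepsilon\to n$ and $\xi^\varepsilon\to\xi$ weakly, with $Z_1=y$.

Any control whose limiting path stays positive is admissible from $n_\varepsilon$ for small $\varepsilon$. In both cases below, the normalized payoffs converge uniformly to a weakly upper semicontinuous functional. Therefore $\xi$ maximizes that functional among such controls.

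*Nonconcave $h$.* Choose $0<n_1<y<n_2$ such that the chord slopes $a$ of $h$ on $[n_1,y]$ and $b$ on $[y,n_2]$ satisfy $a<b$. Put $\ell=n_2-n_1$. Choose successively $d_0>\ell$, $A>0$, and $S>\ell$ with

$$\left(\frac{d_0+\ell}{d_0-\ell}\right)^{1-\beta}<\frac{\gamma+b}{\gamma+a},\qquad A\beta(d_0+\ell)^{\beta-1}>\gamma+a,\qquad A\beta(S-\ell)^{\beta-1}<\gamma.$$

Set $\alpha=A\varepsilon^{\beta-1}m(T,0)^{-\beta}$. Increasing $S$ independently of $\varepsilon$ ensures Assumption 1.

The limiting payoff is $\int_0^1(A\xi^\beta-\gamma\xi)\,d\sigma+h(Z_1)$. By Jensen's inequality, $d=n-y$ maximizes

$$A(d')^\beta-\gamma d'+h(n-d')\qquad\text{over }d'\in[0,S],\ d'<n .$$

This function is strictly decreasing beyond $S-\ell$, so $d\le S-\ell$. Comparison with $d'=n-n_1$ gives $A\beta(d+\ell)^{\beta-1}\le\gamma+a$, and hence $d>d_0$. Comparison with $d'=n-n_2$ gives $\gamma+b\le A\beta(d-\ell)^{\beta-1}$. Together, these two inequalities contradict the choice of $d_0$. This proves (b).

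*Nonconvex $f$.* There are $0<n_1<y<n_2$ and $a>0$ such that $g(n)=an-f(n)$ satisfies $g(n_1)=g(n_2)>g(y)$. Choose $S>n_2-n_1$ with

$$\frac{n_2-n_1}{S}\operatorname*{osc}_{[n_1,n_2]}g<g(n_1)-g(y).$$

The mean $\bar X_s=m(s,0)$ is bounded and has a positive continuous derivative. So there is $T>0$ with $\bar X_T'<a\bar X_T$. Set $\alpha=a/\bar X_T'$ and $\gamma=\alpha\bar X_T-1>0$. Then $\pi(s)=\alpha\bar X_s-\gamma$ satisfies $\pi(T)=1$ and $\pi'(T)=a$.

Take $h(n)=\min\{n,y+S+1\}$. Choose $\beta$ so close to 1 that $|L(s,c,0)-\pi(s)c|\le\varepsilon$ for all $s$ and all $c\le\bar c$. Integration by parts gives

$$\int_t^TU\,ds+h(N_T)=\pi(t)n_\varepsilon+\int_t^T[\pi'N-\pi f(N)]\,ds+O(\varepsilon^2).$$

After subtracting the first term and dividing by $\varepsilon$, the limiting payoff is $\int_0^1g(Z_\sigma)\,d\sigma$.

Insert a pause of length $\eta$ at a time $\sigma<1$, and delete the last $\eta$ units of the path. Optimality gives $\eta g(Z_\sigma)\le\int_{1-\eta}^1g(Z)$. Letting $\eta\to0$ shows that $g(Z_\sigma)\le g(y)$ for all $\sigma$. Thus $n<n_2$, and the optimal payoff is at most $g(y)$.

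By the choice of $S$, descending to $n_1$ at speed $S$ and stopping there earns more than $g(y)$. This contradiction completes (a). □

## A.6 The uniform model

***Proof of Proposition 3.*** Write $X_t=bk/(1+k)$, where $b=xe^{rt}$ and $k=K/(x(e^{rt}-1))\le3$. The density of $X_t$ is proportional to $(b-y)^{-2}$ on an interval $[y_0,y_1]$. Put $\ell=y_1-y_0$ and $d=(b-y_0)/(b-y_1)$. Then $1<d\le4$ and $y_1/y_0=\overline K/(\underline Kd)$, so

$$y_0\ge\ell d/30 .$$

On $[1,d]$, the gap between $2\ln$ and its chord is at most the maximal gap on $[1,4]$. That gap is $2(s_0-1-\ln s_0)<0.469<\ln(8/5)$, where $s_0=(\ln4)/3$. Hence the density is proportional to $e^{\sigma y}\psi(y)$, with $\sigma=2(\ln d)/\ell$ and $1\le\psi\le8/5$.

Let $\tilde m$ and $\tilde s^2$ be the mean and variance of the density proportional to $e^{-(\theta-\sigma)y}$ on $[0,\ell]$. As in the Holley–Stroock perturbation argument, writing the variance as a minimal mean square gives

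$$\frac vm\le\frac85\,\frac{\tilde s^2}{y_0+\tilde m}. \tag{21}$$

With $a=(\theta-\sigma)\ell$, and by continuity at $a=0$,

$$\frac{\tilde m}\ell=\frac1a-\frac1{e^a-1},\qquad\frac{\tilde s^2}{\ell^2}=\frac1{a^2}-\frac{e^a}{(e^a-1)^2}.$$

These formulas give

$$(\theta-\sigma)\tilde s^2\le\tilde m,\qquad\tilde s\le\tilde m,\qquad\tilde s\le\ell/\sqrt{12}.$$

The first is trivial for $a\le0$ and reduces to $e^a-1\le ae^a$ otherwise. The second reduces to $\tanh(a/2)/(a/2)\le1$. The third is $w^{-2}-\sinh^{-2}w\le1/3$ with $w=a/2$.

By (21), it now suffices to show that $\sigma\tilde s^2-\tilde s/4\le5y_0/4$. The left side is convex in $\tilde s$ and vanishes at 0, so we need only check $\tilde s=\ell/\sqrt{12}$. Since $5y_0/4\ge\ell d/24$, the required inequality follows from

$$\frac{\ln d}6-\frac d{24}\le\frac{\ln4-1}6<0.065<\frac1{4\sqrt{12}}.\qquad□$$

# References

[1] H. Yoshioka, Optimal harvesting policy for biological resources with uncertain heterogeneity for application in fisheries management, arXiv:2305.08361 (2023).

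[2] H. Yoshioka, M. Tsujimura, Y. Yoshioka, Fishery resources management, arXiv:2410.05688 (2024).

[3] H. Yoshioka, Y. Yoshioka, M. Tsujimura, A. Hashiguchi, Mathematical model for sustainable fisheries resource management accounting for size spectrum, arXiv:2602.07511 (2026).

[4] L. C. Evans, P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations, Indiana Univ. Math. J. 33 (1984), 773–797.

[5] L. P. Hansen, T. J. Sargent, G. Turmuhambetova, N. Williams, Robust control and model misspecification, J. Econ. Theory 128 (2006), 45–90.

[6] M. Bardi, L. C. Evans, On Hopf's formulas for solutions of Hamilton–Jacobi equations, Nonlinear Anal. 8 (1984), 1373–1381.

[7] P.-L. Lions, J.-C. Rochet, Hopf formula and multitime Hamilton–Jacobi equations, Proc. Amer. Math. Soc. 96 (1986), 79–84.

[8] N. Hoang, N. M. Nam, Layered viscosity solutions of nonautonomous Hamilton–Jacobi equations: semiconvexity and relations to characteristics, arXiv:1204.5628 (2012).

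[9] V. Roos, Non-existence of global characteristics for viscosity solutions, arXiv:1807.01038 (2018).

[10] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171–176.

[11] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953), 42–47.

[12] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335–343.

[13] G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991), 271–283.

[14] M. Bardi, I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[15] A. K. Skiba, Optimal growth with a convex-concave production function, Econometrica 46 (1978), 527–539.
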